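# A short existence proof for chance-constrained games with mixture distributions

Claude

*Autonomous unpublished manuscript*

**Abstract** We give a short proof of the theorem of Peng, Yadav, Lisser and Singh on Nash equilibria of $n$-player games with joint chance constraints. The constraint rows are independent finite mixtures of elliptical distributions from six families, with nonnegative location vectors and scale matrices. The mixture weights satisfy a lower bound that depends on the confidence level. The strategy sets are compact subsets of the positive orthant that are convex both before and after taking logarithms, and each player has a feasible strategy. The expected payoffs are continuous, and are concave and non-increasing in each player's own strategy. We show that the probability in the chance constraint is log-concave in the logarithms of the decision variables, on a convex set containing all feasible points. The proof needs no auxiliary variables or quantile functions, treats single distributions and mixtures together, and keeps the original bounds. The original proof also uses continuity of the expected payoffs. We show by an example that continuity of the random payoffs cannot replace it.

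**Keywords** Chance-constrained game · Mixture of elliptical distributions · Nash equilibrium · Log-concavity.

## 1 Introduction

Nash [9] proved that every finite strategic game has an equilibrium in mixed strategies. Debreu [3], Fan [4] and Rosen [14] obtained equilibria for compact convex strategy sets and continuous payoffs that are concave in the player's own strategy. In a chance-constrained game (CCG) of the kind studied here, a strategy is feasible if it satisfies a system of random linear inequalities with a prescribed probability. The feasible strategies need not form a convex set, so the classical results do not apply directly.

Peng, Singh and Lisser [12] proved existence for independent normal rows by a convex reformulation in logarithmic variables. Peng, Yadav, Lisser and Singh [13] extended this to six families of elliptical distributions and their finite mixtures. Their proof splits the confidence level among the rows, as in Cheng and Lisser [2], and then among the mixture components. It passes to quantiles and takes logarithms, as in [8]. The convexity of the resulting enlarged system is proved once for single distributions and once for mixtures, through six lemmas and two appendices. Nguyen, Lisser and Singh treated dependent rows [10] and normal mean-variance mixtures [11], also by reformulating the constraint. Splitting among components is still used in recent work on elliptical mixtures [15].

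In this paper, we prove both existence theorems of [13] without such a reformulation. The main observation is that, when $\mu$ and $\Sigma$ have nonnegative entries, the standardized margin
$$\frac{b-\mu^Tx}{\|\Sigma^{1/2}x\|}$$
is a log-concave function of $\log x$ wherever it is positive. The distribution functions in question are concave in the logarithm of their argument beyond a threshold. The probability of each row is therefore concave in $\log x$ on the relevant region. Mixing only adds concave functions, and independence only multiplies them. To our knowledge, this proof has not appeared before.

Several ingredients are borrowed. The logarithmic change of variables and the treatment of the payoffs come from [12, 13]. Lemma 1 below and the estimate (7) correspond to Lemmas 5 and 4 of [13], and we prove both here. Composing a transformed distribution function with a transformed constraint function, and then taking the logarithm of a product, is the method of Henrion and Strugarek [6]. Laguel et al. [7] developed it further, and their Corollary 9 contains the density criterion behind Lemma 1. Those papers seek convexity in the original variables, whereas we apply the method in logarithmic variables.

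One hypothesis needs care. In [13] the random payoffs are assumed continuous and integrable, and the proof asserts that the expected payoffs are then continuous. This inference fails, and Example 1 shows that the theorems are false if the hypothesis is read literally. We therefore assume continuity of the expected payoffs explicitly, and we add no other hypothesis. All comments on [13], and its numbering, refer to the preprint version.

Section 2 describes the game and the assumptions. Section 3 proves the existence theorem. Section 4 gives the example, and Section 5 concludes.

## 2 The model

Let $I=\{1,\dots,n\}$ be the set of players. Player $i$ chooses $x^i$ from a set $X^i\subset\mathbb R^{l_i}_{++}$. We write $X=\prod_{i\in I}X^i$ and $x=(x^i,x^{-i})$. Her payoff is $u_i(x)=\mathbb E[v_i(x,\xi)]$, where $\xi$ is a random vector. Her feasible strategies form the set
$$S^i_{\alpha_i}=\{x^i\in X^i\mid \mathbb P\{A^ix^i\le b^i\}\ge\alpha_i\}.\tag{1}$$
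Here $A^i$ is a random $K_i\times l_i$ matrix with rows $A^i_k$, $b^i\in\mathbb R^{K_i}$, and $\alpha_i\in[0,1]$ is her confidence level. A profile $x^*\in\prod_iS^i_{\alpha_i}$ is a Nash equilibrium of the CCG if
$$u_i(x^*)\ge u_i(x^i,x^{-i*})\qquad\text{for all } x^i\in S^i_{\alpha_i},\ i\in I.$$
Exponentials, logarithms and inequalities of vectors are taken componentwise.

**Definition 1** A random vector $\zeta$ has the elliptical distribution $Ellip(\mu,\Sigma,\varphi)$, with $\Sigma$ positive definite, if its characteristic function is $t\mapsto e^{\mathrm it^T\mu}\varphi(t^T\Sigma t)$.

For $x\ne0$, the variable $(\zeta-\mu)^Tx/\|\Sigma^{1/2}x\|$ has characteristic function $t\mapsto\varphi(t^2)$. Its distribution function $\Psi$ thus does not depend on $x$, and
$$\mathbb P\{\zeta^Tx\le b\}=\Psi\left(\frac{b-\mu^Tx}{\|\Sigma^{1/2}x\|}\right).\tag{2}$$
As in [13], an elliptical distribution belongs to Table 1 if this one-dimensional distribution has density $c\,g(|u|)$, with $g$ from the table and $c$ a normalizing constant. See [5] for these families. In every case $\Psi$ is continuous and strictly increasing.

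**Table 1** One-dimensional spherical distributions and their thresholds.

| Distribution | Radial density $g(u)$, $u>0$ | Threshold $\theta$ |
|---|---|---|
| Kotz type | $u^{2(N-1)}e^{-au^{2s}}$, $\ a,s>0$, $N>\frac12$ | $\left(\frac{2N-1}{2as}\right)^{1/(2s)}$ |
| Normal | Kotz type with $(N,a,s)=(1,\frac12,1)$ | $1$ |
| Laplace | Kotz type with $(N,a,s)=(1,1,\frac12)$ | $1$ |
| Pearson type VII | $(1+u^2/\nu)^{-N}$, $\ \nu>0$, $N>\frac12$ | $\sqrt{\frac{\nu}{2N-1}}$ |
| $t$ | Pearson type VII with $N=\frac{\nu+1}2$ | $1$ |
| Cauchy | Pearson type VII with $N=\nu=1$ | $1$ |

**Assumption 1** For each $i\in I$, the set $X^i$ is compact and convex, the set $Y^i=\log X^i$ is convex, and $S^i_{\alpha_i}$ is nonempty.

**Assumption 2** For each $i\in I$, the payoff $u_i$ is continuous on $X$. For each $x^{-i}$, the function $u_i(\cdot,x^{-i})$ is concave and componentwise non-increasing on $X^i$.

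**Assumption 3** For each $i\in I$, the rows of $A^i$ are independent. The row $A^i_k$ has distribution
$$\sum_{m=1}^{M^i_k}w^i_{k,m}\,Ellip(\mu^i_{k,m},\Sigma^i_{k,m},\varphi^i_{k,m}),\qquad \sum_{m=1}^{M^i_k}w^i_{k,m}=1.$$
Each component belongs to Table 1, and all entries of $\mu^i_{k,m}$ and $\Sigma^i_{k,m}$ are nonnegative.

Components of weight zero can be deleted, so we take all weights to be positive. We write $\Psi^i_{k,m}$ and $\theta^i_{k,m}$ for the distribution function and the threshold of a component.

Assumptions 1 and 3 are made in [13], where the convexity of $Y^i$ is a standing assumption from Section 3 onward. The monotonicity in Assumption 2 is Assumption 3 of [13]. The concavity follows by taking expectations from the concavity of $v_i$ assumed there. Continuity is discussed in Section 4.

## 3 Existence of Nash equilibrium under elliptical distributions and their finite mixtures

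We use the classical existence theorem for concave games, as does [13].

**Proposition 1** ([3, 4]; [14, Theorem 1]) *Let $T^1,\dots,T^n$ be nonempty compact convex subsets of Euclidean spaces. Let each $V_i:\prod_jT^j\to\mathbb R$ be continuous, and concave in its $i$th argument. Then the game with strategy sets $T^i$ and payoffs $V_i$ has a Nash equilibrium.*

The particular form of the densities enters only through the next lemma.

**Lemma 1** *For each distribution in Table 1, the increasing function $t\mapsto\Psi(e^t)$ is concave on $[\log\theta,\infty)$.*

*Proof* This is a short differentiation, carried out in Appendix A. $\square$

The weights and confidence levels are required to satisfy
$$w^i_{k,m}\big(1-\Psi^i_{k,m}(\theta^i_{k,m})\big)\ge1-\alpha_i\qquad\text{for all }i,k,m.\tag{3}$$

**Lemma 2** *Under Assumptions 1 and 3 and condition (3), each set $T^i=\log S^i_{\alpha_i}$ is nonempty, compact and convex.*

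*Proof* Fix a player and drop the index $i$. For $y\in\mathbb R^l$, put
$$r_{k,m}(y)=\frac{b_k-\mu_{k,m}^Te^y}{\|\Sigma_{k,m}^{1/2}e^y\|},\qquad F_k(y)=\sum_mw_{k,m}\Psi_{k,m}(r_{k,m}(y)).\tag{4}$$
By (2), $F_k(y)=\mathbb P\{A_ke^y\le b_k\}$. Independence gives
$$T=\Big\{y\in Y\ \Big|\ \prod_kF_k(y)\ge\alpha\Big\}.\tag{5}$$
This set is nonempty by Assumption 1. It is compact because $Y$ is compact and the $F_k$ are continuous.

Since $\mu_{k,m}\ge0$, the function $b_k-\mu_{k,m}^Te^y$ is concave. On the convex set where it is positive,
$$\log r_{k,m}(y)=\log\big(b_k-\mu_{k,m}^Te^y\big)-\frac12\log\sum_{j,h}(\Sigma_{k,m})_{jh}\,e^{y_j+y_h}.\tag{6}$$
The first logarithm is concave, being the logarithm of a positive concave function. The entries of $\Sigma_{k,m}$ are nonnegative, so the second is the logarithm of a sum of exponentials of affine functions, which is convex [1, Section 3.1.5]. Hence $\log r_{k,m}$ is concave. As the thresholds are positive, the set
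$$D=\{y\mid r_{k,m}(y)\ge\theta_{k,m}\text{ for all }k,m\}$$
is convex.

On $D$, the function $\Psi_{k,m}(r_{k,m})$ is the composition of the concave function $\log r_{k,m}$ with the increasing concave function of Lemma 1, so it is concave. Each $F_k$ is therefore positive and concave on $D$, and $\prod_kF_k$ is log-concave on $D$.

It remains to check that $T\subset D$. If $y\in T$, then $F_k(y)\ge\alpha$ for every $k$, since no factor in (5) exceeds one. By (4) and (3),
$$w_{k,m}\big(1-\Psi_{k,m}(r_{k,m}(y))\big)\le1-F_k(y)\le1-\alpha\le w_{k,m}\big(1-\Psi_{k,m}(\theta_{k,m})\big).\tag{7}$$
Since $\Psi_{k,m}$ is strictly increasing, $r_{k,m}(y)\ge\theta_{k,m}$. Thus $T$ is the intersection of the convex set $Y$ with a superlevel set of a log-concave function on $D$, and so it is convex. $\square$

**Theorem 1** *Under Assumptions 1–3 and condition (3), the CCG has a Nash equilibrium.*

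*Proof* Put $V_i(y)=u_i(e^{y^1},\dots,e^{y^n})$, which is continuous on $\prod_jT^j$. For $y^i,\bar y^i\in T^i$ and $\lambda\in[0,1]$, we have
$$e^{\lambda y^i+(1-\lambda)\bar y^i}\le\lambda e^{y^i}+(1-\lambda)e^{\bar y^i},$$
and both sides lie in $X^i$ by Assumption 1. Since $u_i$ is non-increasing and concave in $x^i$, it follows that $V_i$ is concave in $y^i$. By Lemma 2 and Proposition 1, the game with strategy sets $T^i$ and payoffs $V_i$ has a Nash equilibrium $y^*$. The exponential maps $T^i$ onto $S^i_{\alpha_i}$, so $e^{y^*}$ is a Nash equilibrium of the CCG. $\square$

The two theorems of [13] follow with their original bounds.

**Corollary 1** *Let Assumptions 1–3 hold, and put $\beta^i_{k,m}=1/(1-\Psi^i_{k,m}(\theta^i_{k,m}))$. The CCG has a Nash equilibrium in each of the following cases.*

1. *(Theorem 1 of [13].) Every row has a single component, and $\alpha_i\ge\max_k\Psi^i_{k,1}(\theta^i_{k,1})$ for all $i$.*
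2. *(Theorem 2 of [13].) For all $i$, every weight of player $i$ is at least $\bar w_i=(1-\alpha_i)\max_{k,m}\beta^i_{k,m}$.*

*Proof* Condition (3) reads $w^i_{k,m}\ge(1-\alpha_i)\beta^i_{k,m}$, and it holds in both cases. $\square$

Theorem 2 of [13] also requires $\alpha_i\ge\max_k\{1-1/\sum_m\beta^i_{k,m}\}$. This bound is automatic, as one sees by summing the inequalities $w^i_{k,m}\ge(1-\alpha_i)\beta^i_{k,m}$ over $m$.

## 4 Continuity of the expected payoffs

If $v_i$ is continuous and $\sup_{x\in X}|v_i(x,\xi)|$ is integrable, then $u_i$ is continuous by dominated convergence. Assumption 1 of [13] asks only that $v_i$ be continuous, concave in $x^i$, and integrable for each $x$. The next example satisfies every hypothesis stated in [13] and has no equilibrium. It is not needed for the proof of Theorem 1.

*Example 1* Take two players, with
$$X^1=X^2=\{z\in[1,4]^2\mid z_1z_2\ge4\}.$$
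This set is compact and convex, and its logarithm is a triangle. The point $p=(1,4)$ is the only minimizer of $z_1$ on it, and $q=(4,1)$ is the only minimizer of $z_2$.

Give each player one standard normal row, with $b^i=6$ and $\alpha_i=\Phi(1)$, where $\Phi$ is the standard normal distribution function. Then Assumption 3 and the bounds of Corollary 1 hold. Since $\|z\|<6$ on $X^i$, we have $S^i_{\alpha_i}=X^i$.

Let $\xi$ be exponentially distributed with mean one, and define the continuous function
$$h(z,\xi)=|z_1-1|\,e^{(1-|z_1-1|)\xi}.$$
For $z\in X^i$, the expectation $\mathbb E[h(z,\xi)]$ equals $0$ if $z=p$ and $1$ otherwise. With superscripts denoting players, put
$$v_1=-\big(1-h(x^2,\xi)\big)x^1_1-h(x^2,\xi)\,x^1_2,\qquad v_2=-h(x^1,\xi)\,x^2_1-\big(1-h(x^1,\xi)\big)x^2_2.$$
Each $v_i$ is continuous, integrable and linear in $x^i$, and each $u_i$ is non-increasing in $x^i$.

The unique best response of player 1 is $p$ if $x^2=p$, and $q$ otherwise. The unique best response of player 2 is $q$ if $x^1=p$, and $p$ otherwise. At an equilibrium, $x^2=p$ would thus be equivalent both to $x^1=p$ and to $x^1\ne p$. Hence there is no equilibrium.

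## 5 Conclusion

Under Assumptions 1 and 3 and condition (3), the chance constraint of each player is already convex in logarithmic variables and needs no additional variables. For continuous expected payoffs that are concave and non-increasing in the player's own strategy, both existence theorems of [13] then follow from the classical theorem on concave games. Example 1 shows that the continuity of the expected payoffs cannot be omitted.

## Appendix A Proof of Lemma 1

*Proof* The derivative of $\Psi(e^t)$ is $c\,u\,g(u)$ with $u=e^t$. It suffices to show that $u\,g(u)$ is non-increasing for $u\ge\theta$. Every distribution in Table 1 is of Kotz type or of Pearson type VII, and
$$u\,\frac{d}{du}\log\big(u\,g(u)\big)=\begin{cases}2N-1-2as\,u^{2s}&\text{(Kotz type)},\\[4pt]\dfrac{\nu-(2N-1)u^2}{\nu+u^2}&\text{(Pearson type VII)}.\end{cases}$$
In both cases the right-hand side is nonpositive exactly when $u\ge\theta$. $\square$
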